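# Worst-case synchronization time of discrete-time double integrator multi-agent systems with input saturation via scale-free linear protocols

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Saberi and Stoorvogel gave scale-free linear protocols that globally synchronize discrete-time double integrators with input saturation. This paper studies how long these protocols take in the worst case, when the protocol states start at zero and the initial disagreement is at most $R$. On the directed loop of $N$ agents, the time is asymptotic to $2N$ if $R$ is small. If $R$ exceeds a constant independent of $N$, the time is asymptotic to $\frac2m(6R)^{2/3}N^{4/3}$, where $m=\lfloor 4k_2/k_1\rfloor-5$ and $k_1,k_2$ are the gains. On a fixed graph, it is asymptotic to $2R^2/m$ as $R\to\infty$. The exponents hold throughout the solvable zone of those authors, and the constants hold outside an explicit null set of gains. Changing one entry of the protocol restores linear growth in $N$ on the loop for every $R$. Finally, among locally synchronizing gains, the disagreement is bounded for all initial conditions exactly when $k_2/k_1\ge5/4$.

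**Key Words:** Discrete-time double integrator multi-agent systems, Input saturation, Scale-free linear protocol, Synchronization time

## 1 Introduction

Synchronization of multi-agent systems (MAS) is needed in vehicle platoons and robot formations, where networks are large and actuators saturate. For discrete-time double integrators, global synchronization on undirected graphs was obtained in [9]. Liu, Saberi and Stoorvogel [6] treated all directed graphs with a spanning tree, using additional information exchange. Their linear protocols are *scale-free*: one pair of gains, chosen from a solvable zone, works for every graph. They illustrate this on a directed loop of 60 agents, but give no estimate of the time that synchronization takes.

Without saturation, the effect of network size is well studied. See [7] for loss of stability in large networks and [2] for transients in long arrays. The serial consensus of [3] has transient bounds independent of the graph, and [4] gives convergence results for nonlinear versions.

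For a single saturated agent with locally stabilizing gains, the ratio $k_2/k_1=3/2$ separates global stability from the existence of periodic solutions [10]. It is also known that external disturbances can pump energy into a saturated double integrator, see [8] and references therein. Unbounded orbits of arithmetic origin occur in switching Hamiltonian systems [1].

We ask whether the synchronization *time* of the protocols in [6] scales as it does without saturation. To our knowledge this question has not been considered. The answer is no, because the network can act as a resonant disturbance on its own agents. The contributions are as follows, for protocols started from zero.

- On the directed loop, the worst-case time has order $N$ for small initial disagreement, and order $N^{4/3}$ above a threshold independent of $N$. Among graphs with uniformly bounded in-degree bounds, the loop is asymptotically the worst when size is measured by the decay time of the linear consensus iteration.
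- For all gains in the solvable zone outside a null set, we find the leading constant, both for long loops and for large disagreement on a fixed graph. It is a staircase function of $k_2/k_1$.
- A change of one entry in the protocol gives order $N$ on the loop, which is optimal.
- Beyond the solvable zone there is a second critical ratio. Locally synchronizing gains admit unbounded disagreement exactly when $k_2/k_1<5/4$.

All results cover both full- and partial-state coupling.

### Notations and definitions

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\Delta f(k)=f(k+1)-f(k)$, and $f\sim g$ if $f/g\to1$. The letters $c>0$ and $\lambda\in(0,1)$ denote constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the parameters $k_1,k_2,F,\varepsilon,\bar d$ introduced below.

A graph $\mathcal G$ has $N\ge2$ nodes, weights $a_{ij}\ge0$ and Laplacian $L=[\ell_{ij}]$. It always contains a directed spanning tree. It comes with a chosen root $\theta$ and with bounds $D_{\rm in}(i)\ge\sum_ja_{ij}$.

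Let $\Lambda$ be the matrix $[\ell_{ij}/(1+D_{\rm in}(i))]$ with row and column $\theta$ deleted, and let $\bar D=I-\Lambda$. Then $\bar D$ is nonnegative, $\|\bar D\|\le1$, and $\bar D^k\to0$.

The *loop* $\mathcal C_N$ has $a_{i+1,i}=a_{1N}=1$, all other weights zero, $\theta=1$ and $D_{\rm in}(i)=1$.

## 2 Problem formulation

The agents are
$$
x_i(k+1)=Ax_i(k)+B\sigma(u_i(k)),\qquad y_i(k)=Cx_i(k),\tag{1}
$$
where
$$
A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad C=\begin{pmatrix}1&0\end{pmatrix},\quad \sigma(u)=\operatorname{sgn}(u)\min(1,|u|).
$$
Agents with several axes decouple into copies of (1) when each axis uses the same observer.

The root uses $u_\theta\equiv0$ and $\chi_\theta\equiv0$. Every other agent uses
$$
\begin{aligned}
\chi_i(k+1)&=A\chi_i(k)+B\sigma(u_i(k))+M\Big[\hat x_i(k)-\frac{\sum_j\ell_{ij}\chi_j(k)}{1+D_{\rm in}(i)}\Big],\\
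u_i(k)&=-\begin{pmatrix}k_1&k_2\end{pmatrix}\chi_i(k).
\end{aligned}\tag{2}
$$

**Linear Protocol 1 (full-state coupling).** Take $M=A$ and
$$
\hat x_i(k)=\frac{\sum_j\ell_{ij}x_j(k)}{1+D_{\rm in}(i)}.\tag{3}
$$

**Linear Protocol 2 (partial-state coupling).** Take $M=A$ and
$$
\hat x_i(k+1)=(A-FC)\hat x_i(k)+\frac{\sum_j\ell_{ij}[B\sigma(u_j(k))+Fy_j(k)]}{1+D_{\rm in}(i)},\tag{4}
$$
where $A-FC$ has its eigenvalues in the open unit disk.

These are the protocols of [6]. The display of Protocol 2 there has $Bu_i$ in (2). We use $B\sigma(u_i)$, as do the proof and the example in [6]. By [6, Theorems 1 and 2], both protocols achieve global state synchronization on every graph if the gains lie in the *solvable zone*
$$
0<k_1<1,\qquad (1+k_1-k_2)^2<1-k_1.\tag{5}
$$

Put
$$
\tau=k_2/k_1,\qquad m=\lfloor4\tau\rfloor-5.\tag{6}
$$

**Definition 1.** The gains are *regular* if $4\tau\notin\mathbb Z$ or $k_2-k_1<3/4$. We set $\underline m=m$ for regular gains and $\underline m=m-1$ otherwise.

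Condition (5) implies $\frac32k_1<k_2<2+\frac12k_1$. Hence $\underline m\ge1$ in the solvable zone.

**Definition 2.** The *horizon* of $\mathcal G$ is $h=\min\{k\ge2:\|\bar D^k\|\le k^{-2}\}$.

**Problem 1.** Fix a tolerance $\varepsilon>0$, and let $\bar x$ collect the differences $\bar x_i=x_i-x_\theta$, $i\ne\theta$. Consider all solutions with $\|\bar x(0)\|\le R$ and zero initial protocol states. Determine

- the *synchronization time* $T(\mathcal G,R)$, the least time from which all these solutions satisfy $\|\bar x(k)\|\le\varepsilon$;
- the *peak* $P(\mathcal G,R)$, the supremum of $\|\bar x(k)\|$ over these solutions and all $k$.

## 3 Protocol analysis

As in [6], let $e=\bar x-\chi$ and $\bar e=(\Lambda\otimes I)\bar x-\hat x$. Then
$$
\begin{aligned}
e(k+1)&=(I\otimes A-\Lambda\otimes M)e(k)+(I\otimes M)\bar e(k),\\
\bar e(k+1)&=(I\otimes(A-FC))\bar e(k),
\end{aligned}\tag{7}
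$$
with $\bar e\equiv0$ for full-state coupling. In Problem 1 we have $e(0)=\bar x(0)$ and $\|\bar e(k)\|\le cR\lambda^k$.

Fix an agent $i\neq\theta$. Write $\bar x_i=(p,v)^{\mathsf T}$, $a=\sigma(u_i)$ and $r=(1\ \ \tau)e_i$. Then
$$
\Delta p=v,\qquad \Delta v=a=\sigma\big(k_1(r-z)\big),\qquad z=p+\tau v.\tag{8}
$$
The network enters only through $r$, which is linear in the initial conditions.

Put $\delta=1/k_1$ and $\gamma=\tau-\frac12$. The input is $-1$ if $z\ge r+\delta$, and $+1$ if $z\le r-\delta$. Let $q=p+v/2$. The equations $\dot q=v$, $\dot v=a(\lfloor t\rfloor)$ interpolate (8) exactly. For real $t$ we define
$$
z=q+\gamma v,\qquad W=\sqrt{2|q|+v^2}.
$$
We call $W$ the *amplitude*. A *stroke* is the interval between two consecutive zeros of $v$. To *orient* a stroke is to change the signs of all variables, if necessary, so that $v>0$ inside it.

### 3.1 Fixed graph

**Theorem 1.** *Consider the MAS (1) with Protocol 1 or 2 and regular gains satisfying (5). For every fixed graph $\mathcal G$,*
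$$
T(\mathcal G,R)=\frac2mR^2+O(R\log R)\qquad(R\to\infty),
$$
*where the implied constant may depend on $\mathcal G$.*

The proof uses four lemmas on (8). Unless stated otherwise, they assume only $k_2>k_1>0$.

**Lemma 1.** *There is a constant $c_0$ with the following property. Let $W_0=W(t_0)$. Suppose that $|r(k)|\le\rho$ for $t_0-1<k\le t_0+3W_0$, and that $W_0^2\ge c_0(1+\rho)$. Then $v$ has a first zero $t_1>t_0$, we have $t_1\le t_0+3W_0$, and*
$$
|W(t)^2-W_0^2|\le4\rho+cW_0\qquad(t_0\le t\le t_1).\tag{9}
$$
*If $v(t_0)=0$, then $t_1-t_0\ge W_0+W(t_1)$.*

*Proof:* Let $b=\rho+\delta+(1+\gamma)(1.1W_0+1)$. For large $c_0$ we have $b\le W_0^2/40$. Note that
$$
|z(\lfloor t\rfloor)-q(t)|\le(1+\gamma)(|v(t)|+1).
$$
So, while $W\le1.1W_0$ and $t\le t_0+3W_0$, the input is $-\operatorname{sgn}q$ outside the band $|q|<b$.

By symmetry, assume $v>0$ just after $t_0$. While $v>0$, we have $d(W^2)/dq=2(a+\operatorname{sgn}q)$. This derivative vanishes outside the band, lies in $[-4,0]$ on its left half, and lies in $[0,4]$ on its right half. Hence $|W^2-W_0^2|\le4b$. This keeps $W$ below $1.1W_0$ and gives (9).

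In the band $v^2\ge W_0^2-6b$, so the band is crossed in time at most $2b/(0.9W_0)$. Each of the two parts outside it takes at most $1.1W_0$. Thus $t_1\le t_0+3W_0$.

If $v(t_0)=0$, then $q$ moves from rest at $-W_0^2/2$ to rest at $W(t_1)^2/2$. Since $|\ddot q|\le1$, it needs time at least $W_0$ to reach zero and at least $W(t_1)$ afterwards. ∎

The next lemma explains the staircase. The times between switches are integers, so their decrease must be rounded up.

**Lemma 2.** *There are constants $\eta\in(0,1]$ and $W_*$ with the following property. Let $t_0<\dots<t_J$ be consecutive zeros of $v$ with $W_j=W(t_j)\ge W_*$. Let $|r(k)|\le\eta$ for $k>t_0-1$. Then*
$$
W_j\le W_0-\tfrac12\underline m\,j+c,\qquad t_j-t_{j-1}=2W_j+O(1).
$$

*Proof:* Orient the stroke $[t_{j-1},t_j]$ and use the proof of Lemma 1 with $\rho=1$. On this stroke $W=W_j+O(1)$, and the band is crossed in time $O(1)$ at speed $W_j+O(1)$. This gives the second claim.

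During the crossing, $\Delta z=v+\tau a>2(\delta+1)$ if $W_*$ is large. The inputs on the stroke are therefore
$$
1,\dots,1,\alpha_j,-1,\dots,-1,\qquad \alpha_j\in(-1,1].
$$
Let $\nu_j$ be the time at which $\alpha_j$ is applied, and let $\xi_j=z(\nu_j)$. Since $v$ vanishes at both ends and $\alpha_j>-1$,
$$
t_{j-1}+t_j=2\nu_j+1+\alpha_j,\qquad \xi_j\le\eta-\delta\alpha_j.\tag{10}
$$
The gap $g_j=\nu_{j+1}-\nu_j$ is an integer, and $g_j=2W_j+O(1)$.

On $[\nu_j+1,\nu_{j+1}]$, in the orientation of stroke $j$, the function $z$ equals a parabola $Z(t)=\text{const}-\frac12(t-t_j+\gamma)^2$. We have $Z(\nu_{j+1})=-\xi_{j+1}$. One backward step from $\nu_j+1$ gives $Z(\nu_j)=\xi_j+(\tau-1)(1+\alpha_j)$. Subtracting these values yields
$$
2t_j=\nu_j+\nu_{j+1}+2\gamma+f_j,\qquad f_j=-\frac2{g_j}\big[\xi_j+\xi_{j+1}+(\tau-1)(1+\alpha_j)\big].\tag{11}
$$
Combining (10) and (11) gives, for $2\le j<J$, the exact identity
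$$
g_j-g_{j-1}=6-4\tau-\Omega_j,\qquad \Omega_j=2(1-\alpha_j)+f_{j-1}+f_j.\tag{12}
$$
By (10), $f_{j-1}$ and $f_j$ are at least $-c/W_j$. The left side of (12) is an integer. For large $W_*$ it is therefore at most $\lfloor6-4\tau\rfloor$. This equals $-m$ if $4\tau\notin\mathbb Z$, and $-(m-1)$ otherwise.

It remains to improve this when $4\tau\in\mathbb Z$ and $\kappa:=k_2-k_1<3/4$. Then each $\Omega_j$ is a nonnegative integer. Suppose $\Omega_j=0$. Then $1-\alpha_j$, $f_{j-1}$ and $f_j$ are all $O(1/W_j)$, and $f_{j-1}+f_j\le0$. Since $g_j-g_{j-1}=O(1)$, we obtain
$$
g_{j-1}f_{j-1}+g_jf_j\le c/W_j.
$$
Insert the bound on $\xi$ from (10), and use $\tau-1=\kappa\delta$. This gives
$$
\alpha_{j-1}+2\alpha_j+\alpha_{j+1}-\kappa(2+\alpha_{j-1}+\alpha_j)\le c(\eta+1/W_j).
$$
As $\alpha_j=1-O(1/W_j)$, it follows that
$$
1-\alpha_{j+1}\ge(1-\kappa)(3+\alpha_{j-1})-c(\eta+1/W_j).
$$
For small $\eta$ and large $W_*$, we get $\Omega_{j+1}\ge4(1-\kappa)-c(\eta+1/W_j)>1$. So every zero in the sequence $\Omega_j$, except possibly its last term, is followed by a term of at least 2.

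In all cases, summing (12) gives $g_j\le g_1-\underline m(j-1)+1$. The first claim follows, since $g_j=2W_j+O(1)$ and $W_j-W_{j-1}=O(1)$. ∎

**Lemma 3.** *Let $|r(k)|\le\eta$ for $k\ge k_*$.*

1. *If $\underline m\ge0$, then $W(t)\le W(k_*)+c$ for all $t\ge k_*$.*
2. *If (5) holds and $\eta$ is small enough in terms of $\varepsilon$ and the gains, then $|p(k)|,|v(k)|\le\varepsilon$ for*
$$
k\ge k_*+\frac2{\underline m}W(k_*)^2+c\,(W(k_*)+1).
$$

*Proof:* Consider an interval on which $W\ge W_*$. Apply Lemma 2 to its complete strokes and Lemma 1 to the two end pieces. The total increase of $W$ is at most $c$, which proves part 1.

Under (5), the same lemmas show that $W$ reaches $[0,W_*]$ within time
$$
c(W(k_*)+1)+\sum_{j\ge1}\max\{2W(k_*)-\underline mj+c,\,0\}\le\frac2{\underline m}W(k_*)^2+c(W(k_*)+1).
$$
At the next integer time, $(p,v)$ lies in a fixed ball $\mathcal K$, whose radius we take to be at least $\varepsilon$.

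For $r\equiv0$, system (8) is globally asymptotically stable. Indeed, its linear part is stable, and attractivity is [6, Theorem 1] with $e=0$. So there is $k'\ge1$ such that all unforced solutions from $\mathcal K$ have norm at most $\varepsilon/2$ from time $k'$ on.

By Lipschitz continuity, for small $\eta$ the forced solutions from $\mathcal K$ have norm at most $\varepsilon$ during steps $k',\dots,2k'$. Restarting this argument every $k'$ steps proves part 2. ∎

The last lemma constructs solutions that decay at the slowest rate. They are fully saturated, like the periodic solutions in [10], but their switching intervals form an arithmetic progression.

**Lemma 4.** *There is a constant $c_1$ with the following property. Let $v(t_0)=0$, $W_0=W(t_0)$, and $|r(k)|\le1$ for $k>t_0-1$. Suppose that for some integer $n_1$,*
$$
2t_0\in\tfrac m2+\mathbb Z,\qquad |t_0+W_0-\tfrac m4-n_1|\le\omega\le1.
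$$
*Define $V_1=n_1-t_0$, $V_{j+1}=V_j-m/2$ and $n_{j+1}=n_j+V_j+V_{j+1}$. Then $|v(n_j)|=V_j$ as long as $V_1,\dots,V_j\ge c_1(1+\omega W_0)$. Moreover, $m(n_j-n_1)=2(V_1^2-V_j^2)$.*

*Proof:* The $n_j$ are integers, and the last identity follows by summation. Consider the motion with input $\pm1$ that first accelerates towards $q=0$ and switches at $n_1,n_2,\dots$. Its speed at $n_j$ is $V_j$. Let $q_j$ be the oriented value of $q(n_j)$. As for any such motion,
$$
n_{j+1}-n_j=V_j+V_{j+1},\qquad 2(q_j+q_{j+1})=V_{j+1}^2-V_j^2.\tag{13}
$$
Hence $q_j+mV_j/4$ only changes sign from one $j$ to the next. Since $q_1=(V_1^2-W_0^2)/2$, this quantity is $O(1+\omega W_0)$.

Put $\varphi=\gamma-m/4$, which lies in $[3/4,1)$ by (6). In oriented variables,
$$
z(n_j)=\varphi V_j+O(1+\omega W_0),\qquad z(n_j-1)=-(1-\varphi)V_j+O(1+\omega W_0).
$$
For large $c_1$, the first value is at least $\delta+1$ and the second at most $-\delta-1$. By concavity, $z\ge\delta+1$ on $[n_j,n_{j+1}-1]$. The same argument covers the initial piece, where $|z(t_0)|=W_0^2/2$. So the feedback (8) produces exactly the assumed inputs. ∎

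We also need a simple observation on the first few inputs. From (8),
$$
z(k)=p(0)+(k+\tau)v(0)+\sum_{l<k}(k-1-l+\tau)a(l).
$$
Suppose that for fixed numbers $\kappa_k$,
$$
r(k)-p(0)-(k+\tau)v(0)=\beta\kappa_k\qquad(k<k_0).\tag{14}
$$
Then $a(0),\dots,a(k_0-1)$ are independent of $\beta$ for all large $\beta$. Indeed, $a(k)=\operatorname{sgn}\kappa_k$ if $\kappa_k\neq0$, and otherwise $a(k)$ is determined by the earlier inputs.

*The proof of Theorem 1:* Here constants may depend on $\mathcal G$. By (7), $|r(k)|\le cR\lambda^k$. So $|r|\le\eta$ from some time $k_*=O(\log R)$ on. Since $|a|\le1$, we have $W(k_*)\le R+O(\log R)$. Lemma 3 gives the upper bound.

For the lower bound, choose $\mu\in[0,1)$ with $\mu+\frac m4+\frac12\in\mathbb Z$. Start one agent at $(p,v)=(\mu\beta,\beta)$, and all others at zero. Fix $k_0\ge1$ such that $|r(k)|\le\beta$ for $k\ge k_0$. By linearity (14) holds. So for large $\beta$,
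$$
v(k_0)=\beta+\text{const},\qquad q(k_0)=(\mu+k_0+\tfrac12)\beta+O(1),\qquad z(k_0)\ge2\beta.
$$
The input then stays $-1$ until $v$ vanishes at $t_0=k_0+v(k_0)$, and
$$
W(t_0)=\sqrt{v(k_0)^2+2q(k_0)}=t_0+\mu+\tfrac12+O(1/\beta).
$$
Choose $\beta\in[R-1,R]$ with $2t_0\in\frac m2+\mathbb Z$. By the choice of $\mu$, Lemma 4 applies with $\omega=O(1/R)$. It describes the solution until $V_j$ has dropped to a constant, which we take larger than $\varepsilon$. Hence $T\ge\frac2mR^2-O(R)$. ∎

**Remark 1.** While the input stays saturated with one sign, the Lyapunov function of [6] decreases by $2k_2-3k_1$ per step when $r=0$. This suggests a time $R^2/(2\tau-3)$, whose coefficient is unbounded on the solvable zone. The true coefficient never exceeds 2.

### 3.2 Large networks

**Theorem 2.** *Consider the MAS (1) with Protocol 1 or 2 and regular gains satisfying (5). Fix $\bar d\ge1$ and consider graphs with $D_{\rm in}(i)\le\bar d$ for all $i$. There are constants $0<R_0<R_1$, independent of the graph, such that the following holds for each fixed $R>0$.*

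1. *As $h\to\infty$, uniformly over these graphs,*
$$
T(\mathcal G,R)\le\big(\tfrac2m+o(1)\big)\big(\tfrac32Rh^2\big)^{2/3},\qquad P(\mathcal G,R)\le\big(\tfrac12+o(1)\big)\big(\tfrac32Rh^2\big)^{2/3}.
$$
2. *The loop has $h\sim2N$. If $R\ge R_1$, it attains both bounds:*
$$
T(\mathcal C_N,R)\sim\tfrac2m(6R)^{2/3}N^{4/3},\qquad P(\mathcal C_N,R)\sim\tfrac12(6R)^{2/3}N^{4/3}.
$$
3. *If $R\le R_0$, no actuator saturates, $T(\mathcal G,R)\le(1+o(1))h$, and $T(\mathcal C_N,R)\sim2N$. If $\sigma$ is replaced by the identity, these two estimates hold for every $R$.*

The mechanism is the following. At time $k$, the last agent of the loop receives a signal $r$ equal to about $k$ times an average of roughly $\sqrt k$ upstream initial velocities. A suitable pattern of velocities makes this signal alternate in step with the agent. The amplitude then grows like $k^{2/3}$. Each stroke lasts much longer than $\sqrt k$, so the averaging does not erase the pattern.

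The next lemma collects the required properties of $r$.

**Lemma 5.** *In the setting of Theorem 2, the solutions in Problem 1 have the following properties.*

1. *$|r(k)|\le R(k+c\sqrt{k+1})$ and $|\Delta^2r(k)|\le cR$.*
2. *$|r(k)|\le cR/h$ for $k\ge h':=\lceil h+\sqrt h+1\rceil$.*
3. *On $\mathcal C_N$, let $\bar x_{N-d}(0)=(0,w_d)^{\mathsf T}$ for $0\le d\le N-2$, and put $w_d=0$ for larger $d$. Then agent $N$ has $r(k)=\sum_{d=0}^k\Gamma(k,d)w_d$. The kernel $\Gamma$ is independent of $N$, and for $H\ge0$,*
$$
\begin{gathered}
\sum_d\Gamma(k,d)=k+\tau,\qquad\sum_d|\Gamma(k,d)|\le k+c\sqrt{k+1},\\
\sum_{|2d-k|\ge H}|\Gamma(k,d)|\le c(k+1)\exp\Big(-\frac{H^2}{c(k+1)}\Big).
\end{gathered}\tag{15}
$$

*Proof:* Write $\bar D=(1-\pi)I+\pi Q$ with $\pi=\bar d/(1+\bar d)$. Then $Q$ is nonnegative, $\|Q\|\le1$ and $\Lambda=\pi(I-Q)$. Expand $\bar D^k$ binomially. The binomial probabilities are unimodal with maximum $O((k+1)^{-1/2})$. This gives the standard bound $\|\Lambda\bar D^k\|\le c(k+1)^{-1/2}$. Splitting $k$ into two halves gives $\|\Lambda^2\bar D^k\|\le c/(k+1)$.

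Let $G(k)=\bar D^k\otimes(1\ \ k+\tau)$ for $k\ge0$, and $G(k)=0$ for $k<0$. By (7), the signals $r$ of all agents form the vector
$$
G(k)\bar x(0)+\sum_{j\ge0}G(k-1-j)\big[\Lambda\otimes A(A-FC)^j\big]\bar x(0),\tag{16}
$$
where the sum is absent for Protocol 1. The bound on $\Lambda\bar D^k$ gives the first estimate of part 1. The second holds because, for $k\ge0$,
$$
\Delta^2G(k)=\Lambda^2\bar D^k\otimes(1\ \ k+\tau)-2\Lambda\bar D^{k+1}\otimes(0\ \ 1),
$$
so that $\Delta^2G$ is bounded on $\mathbb Z$.

Next, $\|G(l)\|\le c(l+1)h^{-2\lfloor l/h\rfloor}$ for $l\ge0$. This is at most $ch$ always, and at most $c/h$ for $l\ge h$. Splitting (16) at $j=\sqrt h$ proves part 2.

On the loop, $\bar D=(I+S)/2$ and $\Lambda=(I-S)/2$, where $S$ is the shift matrix. So $\Gamma(k,d)$ is the coefficient of $S^d$ in the velocity column of (16). Setting $S=1$ gives the first relation in (15). The binomial estimate above gives the second.

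For the third relation we may assume $H\le k$. The terms with $j+1>H/2$ contribute at most $c(k+1)\lambda^{H/2}$. In the other terms, write $\Lambda\bar D^l=\bar D^l-\bar D^{l+1}$. Then use Hoeffding's inequality [5],
$$
\Pr(|2X-l|\ge s)\le2e^{-s^2/(2l)}\qquad\text{for }X\text{ binomial with parameters }l,\tfrac12.
$$
The same inequality handles the term $G(k)$. ∎

*The proof of Theorem 2:*

**Part 1.** Here constants may depend on $R$. Let $t\le h'$, and suppose that $W(t)>h^{0.6}$ while $W\le h^{0.7}$ on $[0,t]$. Let $s$ be the last time before $t$ with $W(s)=h^{0.6}$.

By Lemma 5, we can apply Lemma 1 at every $t'\in[s,t]$ with $\rho=Rt'+O(h^{0.7})$. So $W$ changes by a factor $1+O(h^{-0.2})$ over any stroke or part of a stroke. For a complete stroke $[t_{j-1},t_j]$,
$$
\begin{aligned}
W_j^3-W_{j-1}^3&=(\tfrac34+o(1))(W_j^2-W_{j-1}^2)(W_j+W_{j-1})\\
&\le(3+o(1))\big(Rt_{j-1}+ch^{0.7}\big)(t_j-t_{j-1}).
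\end{aligned}
$$
Summation gives $W(t)^3\le(\frac32+o(1))Rh^2$. In particular $W$ never reaches $h^{0.7}$, and the bound holds on all of $[0,h']$. Now apply Lemma 3 with $k_*=h'$, and use $|p|\le(W^2+W)/2$.

**Part 2.** On the loop, $\|\bar D^k\|$ is the probability that $k$ fair coin tosses give at most $N-2$ heads. So $h\sim2N$ by Hoeffding's inequality.

We first design a motion for agent $N$, and then find initial velocities $w_d$ that produce it. Throughout, $R$ exceeds a large constant $R_1$.

*Step 1: a growing motion.* By (15), we can fix $k_0\ge4$ such that $|\Gamma(k,0)|\le1$ for $k\ge k_0$. If $w_1=\dots=w_{k_0}=b$, then (14) holds with $\beta=b-w_0$ and $\kappa_k=k+\tau-\Gamma(k,0)$. For large $\beta$, the first $k_0$ inputs are therefore fixed numbers. Start from $(0,w_0)$ and apply these inputs, choosing $w_0\in[0,1)$ so that $2v(k_0)\in\frac m2+\mathbb Z$.

Put $n_0=k_0$ and $s_j=(-1)^{j-1}$. Apply the input $s_j$ on $[n_{j-1},n_j)$, where $n_j$ is the largest integer for which
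$$
b_j:=\frac{s_j\,z(n_j-\frac12)}{n_j-\frac12+\tau}\le R.\tag{17}
$$
Let $V_j=s_jv(n_j)$ and $q_j=s_jq(n_j)$. Then (13) holds for $j\ge1$, and $V_j\le n_j+1$. We claim that
$$
V_j\ge\tfrac32R,\qquad q_j=Rn_j+O(V_j),\qquad b_j=R-O(1).\tag{18}
$$
On the first arc $z=t^2/2+O(t)$. Hence $n_1$ and $V_1$ are $2R+O(1)$, and (18) holds for $j=1$.

Assume (18) for $j$. Then $s_jz$ is positive at $n_j$ and stays so for time at least $2(V_j-\gamma)$. Hence $V_{j+1}\ge V_j-O(1)\ge R$. By maximality, the convex parabola $s_{j+1}z(t)-R(t+\tau)$ has a zero within $\frac12$ of $n_{j+1}$. Its slope there is $O(V_{j+1})$. This gives the last two statements of (18) for $j+1$. Then (13) gives
$$
V_{j+1}-V_j=2R\,\frac{n_j+n_{j+1}}{V_j+V_{j+1}}+O(1)\ge R,\tag{19}
$$
which completes the induction.

Write $V_j^2+V_jV_{j+1}+V_{j+1}^2=\vartheta_j(V_j+V_{j+1})^2$, where $\vartheta_j\in[\frac34,1]$. Multiplying the equality in (19) by this quantity yields
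$$
V_{j+1}^3-V_j^3=2\vartheta_jR\,(n_{j+1}^2-n_j^2)\Big(1+O\Big(\frac{V_{j+1}}{Rn_{j+1}}\Big)\Big).
$$
Since $V_1^3=(2+O(1/R))Rn_1^2$, we obtain
$$
Rn_j^2\le V_j^3\le3Rn_j^2,\qquad Rn_j\le V_j^2,\qquad n_{j+1}\le8n_j.\tag{20}
$$
The second estimate follows from the first and $V_j\ge R$. With (19) it gives $V_{j+1}\le5V_j$, and hence the third.

For fixed $R$ and $j\to\infty$, (19) and (20) show that $V_j/n_j\to0$, $V_{j+1}/V_j\to1$ and $n_{j+1}/n_j\to1$. Therefore $\vartheta_j\to\frac34$ and $V_j^3\sim\frac32Rn_j^2$.

*Step 2: adjusting the last switch.* Fix $R$ and let $N$ be large. Let $J$ be the largest index with $n_{J-1}\le2N-N^{3/4}$. After $n_{J-1}$, the velocity vanishes at $t'=n_{J-1}+V_{J-1}$, with amplitude
$$
U=\sqrt{V_{J-1}^2+2q_{J-1}}\sim(6RN^2)^{1/3}.
$$
Redefine $n_J$ as an integer of the form $t'+U+\psi$ with $\psi\in[\sqrt U,2\sqrt U]$. Then $V_J=U+\psi$ and $U^{3/2}\le q_J\le3U^{3/2}$. The quotient $b_J$ in (17) satisfies $0<b_J\le4\sqrt R\le R$.

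The next zero of $v$ is $t_*=2n_J-t'$, and
$$
W(t_*)=\sqrt{2V_J^2-U^2}=U+2\psi-\psi^2/U+O(U^{-1/2}).
$$
Thus
$$
t_*+W(t_*)=4n_J-3t'-U-\psi^2/U+O(U^{-1/2}).
$$
As $n_J$ varies, $\psi^2/U$ runs through $[1,4]$ in steps $O(U^{-1/2})$. We can therefore choose $n_J$ so that $t_*+W(t_*)-m/4$ is within $O(U^{-1/2})$ of an integer.

The choice of $w_0$ ensures $2t_*\in\frac m2+\mathbb Z$. The estimates (20) remain valid for $j\le J$, with $t_*$ in place of $n_{J+1}$.

*Step 3: the initial velocities.* Put $\mu_0=0$ and $\mu_j=n_j+V_j/10$. Set
$$
w_d=s_jb_j\quad\text{if }\mu_{j-1}<2d\le\mu_j,\ 1\le j\le J,\qquad\quad w_d=0\quad\text{if }2d>\mu_J.
$$
We have $|w_d|\le R$ and $\mu_J\le2N-4$, so this is an admissible initial condition. We check that the feedback (8) produces the designed inputs. For $k<k_0$ this was arranged in Step 1.

Let $k_0\le k<n_1$. The parabola $b_1(t+\tau)-z(t)$ has second derivative $-1$ and vanishes at $n_1-\frac12$. Its continuation to $t=0$ has the value $b_1\tau-O(1)>0$. So at time $k$ it is at least $\frac12k(n_1-\frac12-k)$.

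- If $k\le R/2$, this margin is at least $2R$, while $|r(k)-b_1(k+\tau)|=|(w_0-b_1)\Gamma(k,0)|\le R$.
- If $k>R/2$, the margin is at least $R/8$, while (15) with $H=R/10$ gives $|r(k)-b_1(k+\tau)|\le1$.

In both cases $a(k)=1$.

Now let $n_j\le k<n_{j+1}$ with $1\le j<J$, or let $j=J$ and $n_J\le k\le t_*$. By symmetry take $s_j=1$, and put $b_{J+1}=0$. We must show that $z(k)-r(k)\ge\delta$. By (15), (20) and $n_j\ge R$,
$$
2R\sum_{|2d-k|\ge V_j/20}|\Gamma(k,d)|\le cRn_j\exp(-n_j^{1/3}/c)\le1.
$$
So only the window $|2d-k|<V_j/20$ matters, up to an error of 1. In this window $w_d\in\{b_j,-b_{j+1}\}$.

Let $l=k-n_j$. The function $z(t)-b_j(t+\tau)$ vanishes at $n_j-\frac12$. From there until $n_j+V_j/5$, its slope is at least $\frac45V_j-\gamma-R\ge V_j/10$. There are three cases.

- If $l\le V_j/20$, then $w_d=b_j$ in the window. Hence $z-r\ge V_j/20-1$.
- If $V_j/20<l\le V_j/5$, then $w_d\le b_j$ in the window. By (15), the negative entries of $\Gamma(k,\cdot)$ have total size $O(\sqrt{n_j})$. Hence, by (20),
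$$
z-r\ge V_j^2/200-cR\sqrt{n_j}\ge R\big(n_j/200-c\sqrt{n_j}\big).
$$
- If $l>V_j/5$, then $w_d=-b_{j+1}$ in the window. For $j<J$, the parabola $z(t)+b_{j+1}(t+\tau)$ has second derivative $-1$, is positive at $n_j$, and vanishes at $n_{j+1}-\frac12$. Hence $z-r\ge l/4-1$. For $j=J$, we have $z-r\ge z(n_J)-1\ge U^{3/2}-1$.

All these bounds exceed $\delta$ when $R_1$ is large. So agent $N$ follows the designed motion up to $t_*$.

*Step 4: the decay.* For $k>t_*-1$ we have $k-\mu_J\ge V_J/2$. Then (15) with $H=k-\mu_J$ gives $|r(k)|\le1$ for large $N$. By Step 2, Lemma 4 applies at $t_*$ with $\omega=O(U^{-1/2})$. It describes the solution until the speed at the switches has dropped to order $\sqrt U$. Hence $T\ge(\frac2m-o(1))U^2$.

At the integer nearest to $t_*$ we have $|p|\sim U^2/2$. Together with part 1, this proves part 2.

**Part 3.** Replace $\sigma$ by the identity. Then $u=k_1(r-z)$ satisfies the stable recursion
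$$
u(k+2)+(k_2-2)u(k+1)+(1+k_1-k_2)u(k)=k_1\Delta^2r(k),
$$
with $u(0)=0$ and $|u(1)|\le cR$. By Lemma 5, $|u|\le cR$ on every graph under consideration. So for small $R$ the linear solution is also the solution with saturation.

The linear version of (8) is exponentially stable. For fixed $R$, its input $r$ is $O(h)$ before $h'$ and $O(1/h)$ afterwards. Hence $T\le h'+O(\log h)$.

On the loop, take $w_d=R$ for all $d\le N-2$. By (15), $r(k)=R(k+\tau)+o(1)$ uniformly for $k\le2N-N^{3/4}$. The input $R(k+\tau)$ produces the solution $(p,v)=(Rk,R)$. So $p(k)=Rk+o(1)$ in this range, and $T\ge(2-o(1))N$. ∎

**Remark 2.** Regularity was used only through $\underline m$. For the remaining gains in (5), the lower bounds in Theorems 1 and 2 hold as stated, and the upper bounds hold with $m-1$ in place of $m$. The exponents therefore hold on the whole solvable zone.

### 3.3 Gains outside the solvable zone

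The linear part of (8) is asymptotically stable exactly when
$$
0<k_1<k_2<2+k_1/2.\tag{21}
$$
We call these gains *locally synchronizing*.

**Theorem 3.** *Consider the MAS (1) on any graph, with Protocol 1 or 2 and gains satisfying (21). Then $\bar x$ is bounded for all initial conditions of agents and protocols if and only if $k_2/k_1\ge5/4$.*

*The proof of Theorem 3:* Let $\tau\ge5/4$, so that $m\ge0$. If $\tau=5/4$, then (21) gives $k_2-k_1=k_1/4<2/3$, and the gains are regular. Hence $\underline m\ge0$ in all cases. By (7), $r\to0$ for all initial conditions, and part 1 of Lemma 3 gives boundedness.

Let $\tau<5/4$, so that $m=-1$. The lower-bound construction in the proof of Theorem 1 used only $k_2>k_1>0$. Now $V_{j+1}=V_j+\frac12$, so Lemma 4 applies for every $j$, and $|v(n_j)|\to\infty$. ∎

## 4 Protocol design

The resonance is possible because the position and velocity errors in (7) travel through the network at the same speed. We therefore give them different speeds. This idea comes from the serial consensus of Hansson and Tegling [3], where two different consensus gains give graph-independent bounds for unsaturated agents.

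**Linear Protocol 3.** Use (2), together with (3) for full-state coupling or (4) for partial-state coupling, and take
$$
M=\begin{pmatrix}1&1\\0&1/2\end{pmatrix}.
$$

**Theorem 4.** *For all gains satisfying (5), Protocol 3 achieves global state synchronization on every graph. There is a constant $c$, depending only on $k_1,k_2,F,\varepsilon$, such that for every graph and every $R\ge1$,*
$$
T(\mathcal G,R)+P(\mathcal G,R)\le c\,(R^2+Rh).
$$

*The proof of Theorem 4:* Let $\Phi=I\otimes A-\Lambda\otimes M$ and $\tilde D=(I+\bar D)/2$. Split $e$ into its position part $e^p$ and its velocity part $e^v$. The equation $e(k+1)=\Phi e(k)$ reads
$$
e^p(k+1)=\bar D\big(e^p(k)+e^v(k)\big),\qquad e^v(k+1)=\tilde De^v(k).
$$
Thus $\Phi^k\to0$, and $r\to0$ for all initial conditions. Lemma 3, applied for every $\varepsilon$, gives global synchronization.

The vector $g=\Lambda e^p-2\bar De^v$ satisfies $g(k+1)=\bar Dg(k)$. Moreover, $\Delta e^p=-g-\bar De^v$ and $\Delta e^v=-\frac12\Lambda e^v$. Therefore
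$$
\|\Phi^{k+1}-\Phi^k\|\le c\big(\|\bar D^k\|+\|\tilde D^k\|\big).
$$
Binomial expansion and Hoeffding's inequality give $\|\tilde D^{8h}\|\le\|\bar D^{2h}\|+e^{-h}\le h^{-2}$. Consequently,
$$
\|\Phi^{k+1}-\Phi^k\|\le ch^{-2\lfloor k/(8h)\rfloor},\qquad\|\Phi^k\|\le ch^{1-2\lfloor k/(8h)\rfloor},
$$
where the second bound follows by summing the first from $k$ to infinity. With (7) and $\|\bar e(k)\|\le cR\lambda^k$, we obtain
$$
\sum_k|\Delta r(k)|\le cRh,\qquad |r(k)|\le cRe^{-k/(ch)}\quad(k\ge18h).\tag{22}
$$

We now use the Lyapunov function of [6]. For one agent, with $u=k_1(r-z)$, it is
$$
\mathcal V=k_1(v+a)^2+2au-(1+k_1)a^2.
$$
Writing $a^+=a(k+1)$, a direct computation gives
$$
\begin{aligned}
\Delta\mathcal V={}&2(a^+-a)(u-a)+2k_1a^+\Delta r\\
&-\big[(a^+)^2-2(1+k_1-k_2)aa^++(1-k_1)a^2\big].
\end{aligned}
$$
The first term is nonpositive because $a=\sigma(u)$ and $|a^+|\le1$. The bracket is nonnegative by (5). Since $\mathcal V(0)\le R^2$, (22) gives $\mathcal V\le c(R^2+Rh)$ at all times.

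This bounds $v^2$ and $|u|$ by $c(R^2+Rh)$. Since $|r|\le cRh$ and $p=r-\delta u-\tau v$, the same bound holds for $|p|$ and $W^2$. Finally, (22) allows us to apply Lemma 3 with $k_*\le ch(1+\log R)$, which gives the bound on $T$. ∎

**Remark 3.** For fixed $R$, the order $N$ on the loop is optimal. Give all agents except the root the relative state $(0,R)$. Under any linear protocol of the form in [6, Problem 1] that starts from zero and has $u_\theta\equiv0$, information travels at most one link per step. Agent $N$ then applies no input for $k\le N-2$. Hence $P\ge R(N-1)$, and $T\ge N$ as soon as $R(N-1)>\varepsilon$.

## 5 Numerical examples

The following values are exact and can be checked by hand. In Cases I and III we take $e(0)=\bar e(0)=0$, so that $r\equiv0$.

**Case I: slowest decay.** The gains $k_1=0.5$, $k_2=1$ used in [6] are regular, with $m=3$. From $(p,v)=(-12.8125,\ 10.25)$, the input is $-1$ for 19 steps and the state becomes $(10.9375,\ -8.75)$. Both states satisfy $p=-\frac54v$. The speed has dropped by $m/2$, as in Lemma 4.

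**Case II: long loops.** With the same gains and $R\ge R_1$, Protocols 1 and 2 have $T(\mathcal C_N,R)\sim\frac23(6R)^{2/3}N^{4/3}$. Protocol 3 has $T(\mathcal C_N,R)=O(N)$ for fixed $R$.

**Case III: divergence.** Take $k_1=1$, $k_2=1.1$. The linear part of (8) has poles of modulus $\sqrt{0.9}$. From $(-1.5625,\ 6.25)$, the input is $-1$ for 13 steps and the state becomes $(1.6875,\ -6.75)$. The following saturated runs have lengths $14,15,16,\dots$, and the speed grows by $\frac12$ with each run.

## 6 Conclusion

The protocols of [6] are scale-free in design, but saturation changes how their synchronization time depends on the network. On the directed loop, a sufficiently large bounded disagreement raises the worst-case time from order $N$ to order $N^{4/3}$. For regular gains in the solvable zone, the leading constant depends on the gains only through $\lfloor4k_2/k_1\rfloor$. Separating the speeds of the two error components restores order $N$.

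We have not determined the behavior for $R_0<R<R_1$, or the exact leading constant for gains that are not regular.
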